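# THE SUPERSTATE OF THE HOPFIELD MODEL IN THE REPLICA SYMMETRIC REGIME

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model with $M\sim\alpha N$ patterns, conditioned to retrieve one of them. Bovier and Gayrard proved that its Gibbs measures converge in law to a product measure with Gaussian fields, and raised the problem of an invariance principle for their dependence on the volume. We prove such a principle in almost sure form. The entire sequence of Gibbs measures is approximated, with a polynomially small error and on a polynomially growing number of sites, by product measures whose fields are independent Gaussian processes, stationary in $\ln N$. Their covariance is the generating function of the size of a Galton–Watson tree which is critical on the de Almeida–Thouless line. This determines the superstate and the empirical metastate. At low temperature the result holds for $\alpha\ln\beta\le\kappa$, for any $\kappa<1/2$.

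## 1. Introduction

The Gibbs measures of a disordered system need not settle down when the volume grows and the disorder is kept fixed. Three objects describe what happens instead. The metastate of Aizenman and Wehr [AW] is the limiting distribution of the state in one large volume. The empirical metastate of Newman and Stein [NS] records how often each state occurs along the sequence of volumes. The superstate of Bovier and Gayrard [BG2] is the limit of that sequence as a stochastic process. The last two have been computed in mean field models with few order parameters [K1, K2, BEN, KK], where the Gibbs measure is essentially a function of a sum of independent variables.

No such reduction is available for the Hopfield model at a positive load $\alpha$. Its replica symmetric solution, found by Amit, Gutfreund and Sompolinsky [AGS], was first justified by Talagrand [T1]. In [BG2] the Aizenman–Wehr metastate was identified for $\alpha\le c\min(m_*^4,1/\beta)$, where $m_*$ is the Curie–Weiss magnetization. Talagrand [T2, T3] later gave a much finer analysis of a single large volume for $\alpha\le c\min(m_*^4,1/\ln\beta)$, with $c$ a small constant. The free energy is now known for all parameters [ABC+]. These results do not give the joint behaviour of volumes of different sizes. That problem is posed in Section 5 of [BG2], where it is solved only for a simplified process, and to our knowledge it has remained open.

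We recall the model. Let $\xi_i^p$, $i,p\in\mathbb N$, be independent symmetric signs. In volume $N$ there are $M=M(N)$ patterns. We write $\xi_i=(\xi_i^p)_{p\le M}$ and $\xi^p=(\xi_i^p)_{i\le N}$, and $|\cdot|$ is the Euclidean norm. For $\sigma\in\{-1,1\}^N$ put
$$
\mathbf m(\sigma)=\frac1N\sum_{i\le N}\sigma_i\xi_i\in\mathbb R^M,\qquad w(\sigma)=e^{\beta N|\mathbf m(\sigma)|^2/2}.\tag{1.1}
$$
Let $\beta>1$ and $\Theta(x)=\tanh\beta x$, and let $m_*$ be the positive fixed point of $\Theta$. We denote by $\mu_N$ the probability measure proportional to $w$ on $\{|\mathbf m(\sigma)-m_*e_1|\le m_*/4\}$. Other patterns and signs are treated by symmetry. We extend $\mu_N$ to $\{-1,1\}^{\mathbb N}$ by independent uniform spins, and define it arbitrarily if the above set is empty.

With $Y$ standard normal and $X=m+\sqrt{\alpha r}\,Y$, the replica symmetric equations are
$$
m=\mathbb E\Theta(X),\qquad q=\mathbb E\Theta(X)^2,\qquad r=\frac q{(1-\beta+\beta q)^2}.\tag{1.2}
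$$
We always use the unique solution with $(m,\alpha r)$ near $(m_*,0)$, which is constructed in Section 6. For standard normal $Y,Y'$ that are jointly Gaussian with correlation $c$, set
$$
\psi(c)=q^{-1}\,\mathbb E\,\Theta(m+\sqrt{\alpha r}\,Y)\,\Theta(m+\sqrt{\alpha r}\,Y').
$$
For $0\le\tau\le1$ define $\mathcal C(\tau)\in[0,1]$ by
$$
\mathcal C(\tau)=\tau\,\psi(\mathcal C(\tau)).\tag{1.3}
$$
Finally, for $x\in\mathbb R^{\mathbb N}$, let $\Pi[x]$ be the product measure under which $\sigma_i$ has mean $\Theta(m\xi_i^1+\sqrt{\alpha r}\,x_i)$.

**Theorem 1.1:** *For each $\kappa\in(0,1/2)$ there is $c_\kappa>0$ with the following property. Assume that*
$$
\beta>1,\qquad 0<\alpha\le\min\big(c_\kappa m_*^4,\ \kappa/\ln\beta\big),\tag{1.4}
$$
*and that $M(N)=\alpha N+O(\sqrt N)$ is nondecreasing. Then (1.3) has a unique solution. On an extension of the probability space there is a sequence $g=(g_i)_{i\in\mathbb N}$ of independent, continuous, centered Gaussian processes on $(0,\infty)$, independent of $\xi^1$, with*
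$$
\mathbb E\,g_i(t)g_i(t')=\mathcal C(t/t'),\qquad t\le t',\tag{1.5}
$$
*such that almost surely, for all large $N$,*
$$
\max_{s\in\{-1,1\}^I}\left|\frac{\mu_N(\sigma_I=s)}{\Pi[g(N)](\sigma_I=s)}-1\right|\le N^{-\vartheta},\qquad I=\{i:\ i\le N^\vartheta\}.\tag{1.6}
$$
*Here $\vartheta>0$ is a numerical constant; $\vartheta=10^{-5}$ will do.*

This answers the questions about the various metastates. Define $\mu_t$ for real $t$ by linear interpolation, with $\mu_t=\mu_1$ for $t\le1$. Let $\mathcal K_N=\frac1N\sum_{n\le N}\delta_{\mu_n}$ be the empirical metastate. All spaces of measures carry the weak topology.

**Theorem 1.2:** *Under the same hypotheses, let $g'$ be a copy of $g$ independent of all the patterns $\xi$.*

*(i) The pair $(\xi,(\mu_{tN})_{t>0})$ converges in law to $(\xi,(\Pi[g'(t)])_{t>0})$, for the topology of locally uniform convergence on $(0,\infty)$.*

*(ii) The pair $(\xi,\mathcal K_N)$ converges in law to $(\xi,\int_0^1\delta_{\Pi[g'(t)]}\,dt)$.*

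*(iii) Almost surely, the limit points of $\mathcal K_N$ are exactly the probability measures on the set of product measures.*

*(iv) Almost surely, $\frac1{\ln N}\sum_{n\le N}\frac1n\delta_{\mu_n}$ converges to the Aizenman–Wehr metastate, which is the law of $\Pi[g'(1)]$ given $\xi$.*

*(v) Almost surely, for every $i$,*
$$
\limsup_{N\to\infty}\frac{\operatorname{artanh}\mu_N(\sigma_i)}{\sqrt{\ln\ln N}}=\beta\sqrt{2\alpha r}.
$$

The main theorem of [BG2] is the marginal of (i) at $t=1$. That marginal statement needs only $M(N)/N\to\alpha$; see the end of Section 6.

For large $\beta$, condition (1.4) reads $\alpha\ln\beta\le\kappa$. The de Almeida–Thouless line of the retrieval solution is $\beta\sim\mathrm{const}\cdot\alpha^{-1/2}e^{1/(2\alpha)}$ [AGS, ABC+], along which $\alpha\ln\beta\to1/2$. So we reach this line to leading order as $\beta\to\infty$. We do not claim to reach it at fixed $\beta$, and neither $c_\kappa$ nor $\vartheta$ is optimized.

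Section 2 constructs the limiting process and deduces Theorem 1.2 from Theorem 1.1. Sections 3 and 4 contain the a priori estimates. Section 5 proves Theorem 1.1, assuming a formula for the scalar product of the mean overlaps in two volumes. That formula is proved in Section 6.

## 2. The limiting process and the metastates

**A branching process.** Expansion in Hermite polynomials gives $\psi(c)=\sum_{k\ge0}\psi_kc^k$ with $\psi_k\ge0$ and $\sum\psi_k=1$. Moreover,
$$
\psi'(1)=\frac{\alpha r}q\,\mathbb E\Theta'(X)^2=\frac{\alpha\beta^2\,\mathbb E\cosh^{-4}(\beta X)}{(1-\beta+\beta q)^2}.\tag{2.1}
$$
Thus $\psi'(1)<1$ is the de Almeida–Thouless condition of [AGS]. In Section 6 we show that (1.4) implies $\psi'(1)\le1/2$. Let $T$ be the total number of vertices of a Galton–Watson tree with offspring law $(\psi_k)$.

**Lemma 2.1:** *Suppose $\psi'(1)\le1/2$. Then $\mathcal C(\tau)=\mathbb E\tau^T$ is the only solution of (1.3) in $[-1,1]$, and $1-2(1-\tau)\le\mathcal C(\tau)\le\tau$. If $B_k$ are independent Brownian sheets, the field*
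$$
W(x,t)=\sum_{k\ge1}\sqrt{\mathbb P(T=k)}\;t^{-k}B_k(x,t^{2k-1})\tag{2.2}
$$
*has covariance $(x\wedge x')\,t^{-1}\mathcal C(t/t')$ for $t\le t'$. The process $W(t,t)$ has covariance (1.5) and a continuous version.*

**Proof:** The map $\tau\psi$ is a contraction of $[-1,1]$. Conditioning on the first generation shows that $\mathbb E\tau^T$ is a fixed point. The bounds follow from $T\ge1$ and $\mathbb ET=(1-\psi'(1))^{-1}\le2$. The covariance is computed term by term, and continuity follows from Kolmogorov's criterion. ◇

**Remark:** The $k$-th term of $W(t,t)$ is a multiple of $t^{-k}B(t^{2k})$, with $B$ a Brownian motion. The simplified process of [BG2] is, up to a constant, the term $k=1$. Since $\mathbb P(T=1)=m^2/q\in(0,1)$, the true limit is a different process, and it is not Markov. If $\psi'(1)>1$, then $\mathcal C(1-)$ is the extinction probability, which is less than one. Beyond the de Almeida–Thouless line, therefore, no continuous process of unit variance has the covariance (1.5).

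**Proof of Theorem 1.2, given Theorem 1.1:** The process $u\mapsto g(e^u)$ is stationary and Gaussian, and its covariance tends to zero. It is therefore mixing.

On $[n,n+1]$ we have $\mathbb E(g_i(t)-g_i(t'))^2\le4|t-t'|/n$. By Kolmogorov's estimate, the oscillation of $g_i$ on this interval has fourth moment $O(n^{-2})$, so it tends to zero almost surely. Hence (1.6) gives, for any metric $d$ inducing the weak topology,
$$
d(\mu_t,\Pi[g(t)])\to0\quad\text{a.s. as }t\to\infty.\tag{2.3}
$$

Let $U$ be a bounded random variable and $\Psi$ a bounded measurable function on paths. Mixing, applied to $\mathbb E[U|g]$, gives $\mathbb E[U\Psi(g(N\cdot))]\to\mathbb EU\,\mathbb E\Psi(g)$. So $(\xi,g(N\cdot))$ converges in law to $(\xi,g')$, and (i) follows from (2.3).

By (2.3), $\mathcal K_{\lfloor R\rfloor}$ is asymptotic to $\int_0^1\delta_{\Pi[g(Rt)]}dt$ as $R\to\infty$. This is a continuous function of $(\xi^1,g(R\cdot))$, which gives (ii).

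The term $k=1$ in (2.2) is independent of the others and has full support in $C((0,\infty))$. Hence $g$ has full support in $C((0,\infty),\mathbb R^{\mathbb N})$. By ergodicity, almost surely $g(R\cdot)$ visits every nonempty open set for arbitrarily large $R$. The measures $\Pi[x]$ are dense in the compact set of product measures. Every finite convex combination of the $\delta_{\Pi[x]}$ is a limit of occupation measures of continuous paths. So every probability measure on the product measures is a limit point of $\mathcal K_N$, and by (2.3) there are no others. This is (iii).

Part (iv) follows from (2.3) and Birkhoff's theorem in the variable $u=\ln t$, conditionally on $\xi^1$.

For (v), the bound (1.6) gives $\operatorname{artanh}\mu_N(\sigma_i)=\beta(m\xi_i^1+\sqrt{\alpha r}\,g_i(N))+o(1)$. We then use the following result of Pickands [P]. If a continuous, centered, stationary Gaussian process has a covariance that is $1-O(|u|)$ at zero and decays exponentially, then its maximum on $[0,u]$ is almost surely asymptotic to $\sqrt{2\ln u}$. ◇

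## 3. Localization of the overlaps

Replace $\sigma_i$ by $\xi_i^1\sigma_i$ and $\xi_i^p$ by $\xi_i^1\xi_i^p$. From now on $\xi_i=(1,\eta_i)$, where the $\eta_i^p$, $p\ge2$, are independent signs, independent of the original first pattern. Let $\Xi$ be the matrix with rows $\xi_i$, and put
$$
A=\Xi^t\Xi/N,\qquad J=(\Xi\Xi^t-M\,\mathrm{Id})/N,\qquad Z(E)=\sum_{\sigma\in E}w(\sigma),\qquad\gamma=\sqrt\alpha/m_*^2 .
$$
Taking $c_\kappa$ small means taking $\gamma$ small.

The letter $L$ denotes numerical constants. The constants $c,C$ and those in $O(\cdot)$ may depend on $\kappa,\alpha,\beta$ and the sequence $M(\cdot)$, and $N$ is always large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-a})$ for every $a$, uniformly in the deterministic indices involved. Polynomially many such events may be intersected.

Besides the inequalities of Hoeffding and Bernstein we use Talagrand's convex concentration inequality [Le]. If $F$ is convex and $\ell$-Lipschitz on $[-1,1]^d$ and is evaluated at independent signs, then
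$$
\mathbb P(|F-\mathbb EF|>t)\le Le^{-t^2/(L\ell^2)},\qquad 0\le\ln\mathbb Ee^F-\mathbb EF\le L\ell^2.\tag{3.1}
$$
We often apply these inequalities to some rows or columns of $\Xi$, conditionally on the others. The required bound on the Lipschitz constant is then an event that depends only on the others and holds w.o.p.

**Lemma 3.1:** *Let $\omega(s)=L\sqrt{s\ln(e/s)}$ with $L$ large enough. W.o.p.:*

*(i) $\|A-\mathrm{Id}\|\le L\sqrt\alpha$; in particular $1/2\le A\le2$ for small $\gamma$.*

*(ii) $\frac1N\sum_i|\xi_i\cdot x|\le\mathbb E|\xi_1\cdot x|+3\sqrt\alpha|x|$ for all $x$.*

*(iii) $\|J_{SS}\|\le\omega(s)$ whenever $N^{-1/2}\le s\le1$ and $|S|\le sN$.*

**Proof:** The statements are invariant under sign changes of the rows, so we may take all entries independent. An $n\times k$ matrix $Q$ of independent signs satisfies
$$
\|Q^tQ-n\,\mathrm{Id}\|\le L\big(\sqrt{n(k+t)}+k+t\big)
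$$
with probability at least $1-2e^{-t}$ [V, Theorem 4.6.1]. This gives (i). For (iii) take $n=M$, $k=\lfloor sN\rfloor$ and $t=2k\ln(eN/k)$, and sum over the sets of size $k$.

For (ii), consider the supremum over $|x|\le1$ of $\frac1N\sum_i(|\xi_i\cdot x|-\mathbb E|\xi_1\cdot x|)$. Its mean is at most $2\sqrt{M/N}$, by symmetrization and contraction. It is convex and $N^{-1/2}$-Lipschitz in $\Xi$, so (3.1) applies. ◇

Let $\widehat Z$ be the measure on pairs $(\sigma,z)$ obtained by giving $\sigma$ the weight $w(\sigma)$ and letting $z-\mathbf m(\sigma)$ be an independent centered Gaussian vector of covariance $(\beta N)^{-1}\mathrm{Id}$. Given $z$, the spins are independent with means $\Theta(\xi_i\cdot z)$. The density of $z$ is proportional to $e^{-\beta N\Phi(z)}$, where
$$
\Phi(z)=\tfrac12z\cdot(\mathrm{Id}-A)z+\frac1N\sum_i\phi(\xi_i\cdot z),\qquad\phi(x)=\frac{x^2}2-\frac1\beta\ln\cosh\beta x .
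$$

We need some elementary bounds. With $u=\beta m_*\ge m_*$, we have $\beta=u\coth u\le1+u^2/3$ and $\cosh^2(3u/4)\ge1+9u^2/16$. Therefore
$$
\phi''(x)\ge m_*^2/7\ \text{ for }|x|\ge\tfrac34m_*,\qquad\beta(1-m_*^2)\le1-m_*^2/7,\qquad\phi''\ge1-\beta\ge-\beta m_*^2.\tag{3.2}
$$
Also $\phi$ decreases on $[0,m_*]$, $\phi''\le\Theta^2$, and $|\Theta(m_*t)|\le m_*\max(1,|t|)$. Together with (3.2) this gives, for all real $t$,
$$
\frac{(|1+t|-1)^2}{224}\le\frac{\phi(m_*(1+t))-\phi(m_*)}{m_*^4}\le t^2(1+|t|)^2,\qquad|\Theta(m_*(1+t))-m_*|\le9m_*|t|.\tag{3.3}
$$

The next lemma is a variant of the localization results of [BG1]. We prove it because we need it for a half-space and with overwhelming probability. Put $\mathcal H=\{\sigma:\mathbf m_1(\sigma)\ge\frac34m_*\}$.

**Lemma 3.2:** *Let $0<b\le1/50$ and $\mathcal B=\{z:|z-m_*e_1|\le bm_*/2\}$. If $\gamma$ is small enough, depending only on $b$, then w.o.p. the measures $\widehat Z(\cdot\,|\,\sigma\in\mathcal H)$ and $\widehat Z(\cdot\,|\,z\in\mathcal B)$ are within $e^{-cN}$ in total variation, and*
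$$
Z\big(\mathcal H\cap\{|\mathbf m-m_*e_1|>bm_*\}\big)\le e^{-cN}Z(\mathcal H).\tag{3.4}
$$

**Proof:** Write $x=e_1+y$, $V(y)=m_*^{-4}(\Phi(m_*x)-\phi(m_*))$ and $\Lambda=\beta Nm_*^4$. By (3.3) and Lemma 3.1,
$$
V(y)\ge\tfrac1{224}\mathbb E(|\xi_1\cdot x|-1)^2-L\gamma(1+|x|^2).
$$
The variable $R=(\xi_1\cdot x)^2-1$ is a polynomial of degree two in independent signs. Hypercontractivity and the Schwarz inequality give
$$
\mathbb ER^2\le L(\mathbb E|R|)^2\le L(1+|x|^2)\,\mathbb E(|\xi_1\cdot x|-1)^2 .
$$
If $x_1\ge1/2$, then
$$
\mathbb ER^2\ge(|x|^2-1)^2+4x_1^2(|x|^2-x_1^2)\ge\tfrac14|x-e_1|^2|x+e_1|^2\ge\tfrac14|y|^2(1+|x|^2).
$$
So for small $\gamma$ there is a numerical $c_1>0$ such that $V(y)\ge c_1|y|^2-L\gamma$ when $y_1\ge-1/2$. With $\mathcal Z=\int e^{-c_1\Lambda|y|^2/2}dy$, it follows that
$$
\int_{y_1\ge-1/2,\ |y|>b/2}e^{-\Lambda V}dy\le\mathcal Z\,e^{\Lambda(L\gamma-c_1b^2/8)}.
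$$

For a lower bound, let $\zeta$ have density $\mathcal Z^{-1}e^{-c_1\Lambda|y|^2/2}$. Both $|\zeta|^2$ and $(\xi_i\cdot\zeta)^2$ have mean $M/(c_1\Lambda)\le L\gamma^2$. By (3.3) and Markov's inequality, with probability at least $1/2$ we have $|\zeta|\le b/2$ and $V(\zeta)\le L\gamma$. Hence $\int_{|y|\le b/2}e^{-\Lambda V}dy\ge\frac12\mathcal Ze^{-L\gamma\Lambda}$. For small $\gamma$ we obtain
$$
\widehat Z(z_1\ge m_*/2,\ z\notin\mathcal B)\le e^{-cN}\widehat Z(z\in\mathcal B).
$$

Given $\sigma$, we have $|z-\mathbf m(\sigma)|\le2\sqrt\alpha\le bm_*/2$ except with probability $e^{-cN}$. In particular $\widehat Z(\sigma\in\mathcal H,\ z_1<m_*/2)\le e^{-cN}Z(\mathcal H)$.

Given $z\in\mathcal B$, the mean of $\mathbf m_1$ is at least $(1-7b)m_*\ge\frac45m_*$, by (3.3) and $A\le2$. Hoeffding's inequality gives $\widehat Z(z\in\mathcal B,\ \sigma\notin\mathcal H)\le e^{-cN}\widehat Z(z\in\mathcal B)$.

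These three bounds control the symmetric difference of the two conditioning events, which proves the first assertion. The bound on $|z-\mathbf m(\sigma)|$ then gives (3.4). ◇

At low temperature we need more, and we use a first moment argument of the kind introduced by Newman [N]. Let $\Sigma_t$ be the set of configurations with at most $tN$ negative spins, and put
$$
\epsilon=(1-2\kappa)/10,\qquad\delta=1/(8\beta).
$$

**Lemma 3.3:** *Assume $\alpha\ln\beta\le\kappa$. If $\beta$ is large enough and $\gamma$ is small enough, depending only on $\kappa$, then w.o.p. $Z(\mathcal H\setminus\Sigma_{\delta/2})\le e^{-cN}Z(\mathcal H)$.*

**Proof:** Choose $t_0\le\epsilon$ such that $\kappa\sqrt{\epsilon/t}\ge\ln(e^2/t)$ for $t\le t_0$. For large $\beta$, (3.4) with $b\le t_0$ disposes of $\mathcal H\setminus\Sigma_{t_0}$.

Let $\sigma$ be negative exactly on $S$, where $|S|=tN$ and $\delta/2\le t\le t_0$. Then
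$$
\ln\frac{w(\sigma)}{w(\mathbf 1)}=-2\beta\big(Nt(1-t)+Y_S\big),\qquad Y_S=\frac1N\sum_{i\in S}\eta_i\cdot\sum_{j\notin S}\eta_j .
$$
Using $\cosh x\le e^{x^2/2}$ twice, with a Gaussian linearization in between, we get $\mathbb Ee^{-\theta Y_S}\le(1-\theta^2t)^{-M/2}$. Take $\theta=\min(\kappa^{-1}\ln\beta,\sqrt{\epsilon/t})$. Then $\theta^2t\le\epsilon$ and $\theta M/N\le1+\epsilon$, so
$$
\mathbb P\big(Y_S\le-(1-2\epsilon)tN\big)\le e^{-Nt\theta(1/2-4\epsilon)}=e^{-Nt\theta(\kappa+\epsilon)}.
$$
For large $\beta$ we have $\theta(\kappa+\epsilon)\ge\ln(e^2/t)$, whichever term attains the minimum. There are at most $(e/t)^{tN}$ sets of size $tN$. So w.o.p. $w(\sigma)\le e^{-2\beta\epsilon tN}w(\mathbf 1)$ for all the configurations considered. For large $\beta$ their total weight is at most $e^{-cN}w(\mathbf 1)$. ◇

We now fix the constants in the following order: a large $\beta_0$ depending on $\kappa$, then a small $b\le1/(56\beta_0)$, and finally $c_\kappa$. Define
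$$
m_0=\begin{cases}(1-2b)m_*,&\beta\le\beta_0,\\ 1-2\delta,&\beta>\beta_0,\end{cases}\qquad\Sigma=\{\sigma:\mathbf m_1(\sigma)\ge m_0\}.
$$
Let $G=G_N$ be the probability measure proportional to $w$ on $\Sigma$. Its advantage over $\mu_N$ is that $\Sigma$ does not depend on the disorder. By (3.2),
$$
\beta(1-m_0^2)\le1-m_*^2/14.\tag{3.5}
$$
By Lemmas 3.2 and 3.3, w.o.p.
$$
\|G-\mu_N\|_{TV}\le e^{-cN},\qquad G(\mathbf m_1\le m_0+c)\le e^{-cN}.\tag{3.6}
$$
We write
$$
\bar\sigma_N=G(\sigma),\qquad a_N=G(\mathbf m),\qquad q_N=|\bar\sigma_N|^2/N,\qquad\chi_N=\beta(1-q_N).
$$
We put $a_{N,p}=0$ for $p>M(N)$, and drop the index $N$ when possible. Since $q_N\ge m_0^2$, we always have $\chi_N\le1-m_*^2/14$. By (3.4), w.o.p. $|a_N-m_*e_1|\le2bm_*$.

## 4. Concentration inequalities for two replicas

This section shows that the barycenter of $G$ moves little under rather large changes of measure. For bounded $\beta$ we use the local convexity of $\Phi$ discovered in [BG1].

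For large $\beta$ convexity is not available. Instead we use the fact that two replicas, restricted to the set where they disagree, form an Ising model without field. This goes back to the method of duplicate variables [Lb], and it was used for covariance bounds at high overlap in [BER] and [PS]. The main work here is to bound the size of the disagreement set sharply enough to allow every $\kappa<1/2$.

**Proposition 4.1:** *W.o.p., for all unit vectors $e\in\mathbb R^N$ and all $t>0$,*
$$
G^{\otimes2}\big(|e\cdot(\sigma-\sigma')|>t\big)\le Ce^{-ct^2}+e^{-cN}.\tag{4.1}
$$
*Moreover, w.o.p.*
$$
\alpha\beta\chi_N/(1-\chi_N)^2\le1/2.\tag{4.2}
$$

**Proof:** We use the following observation twice; compare [BB]. Let $z$ have a density $e^{-U}$ on a convex set, with $\nabla^2U\ge\varrho>0$. Then $\ln\mathbb Ee^{f-\mathbb Ef}\le\ell^2/(2\varrho)$ for every $\ell$-Lipschitz $f$ [Le]. Suppose that, given $z$, the spins are independent with means $\tanh((Qz)_i)$ for a matrix $Q$. Hoeffding's lemma then gives, for $|e|\le1$,
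$$
\ln\mathbb Ee^{t\,e\cdot(\sigma-\mathbb E\sigma)}\le\tfrac12t^2\big(1+\|Q\|^2/\varrho\big).\tag{4.3}
$$

*The case $\beta\le\beta_0$.* For $z\in\mathcal B$, the set $S=\{i:\xi_i\cdot z<\frac34m_*\}$ has at most $8b^2N$ elements, because $A\le2$. Also $\|\frac1N\sum_{i\in S}\xi_i\xi_i^t\|\le M/N+\|J_{SS}\|$. By (3.2) and Lemma 3.1, if $b$ and $\gamma$ are small,
$$
\nabla^2\Phi(z)\ge m_*^2\Big[\tfrac1{14}-L\gamma-(\beta_0+1)\big(2\alpha+\omega(8b^2)\big)\Big]\ge m_*^2/20 .
$$
Apply (4.3) to $\widehat Z(\cdot\,|\,z\in\mathcal B)$, with $Q=\beta\Xi$ and $\varrho=\beta Nm_*^2/20$. By Lemma 3.2 its spin marginal is within $e^{-cN}$ of $G$, which gives (4.1). The left side of (4.2) is at most $196\beta_0\gamma^2\le1/2$.

*The case $\beta>\beta_0$.* Here $\Sigma=\Sigma_\delta$. Let $D=\{i:\sigma_i\ne\sigma_i'\}$, so that $|D|\le2\delta N$. Put $s_0=\beta^{-2-\epsilon}$. We first prove that w.o.p.
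$$
G^{\otimes2}(|D|>s_0N)\le e^{-cN}.\tag{4.4}
$$
Let $x^0=\frac1N\sum_i\eta_i$. Let $\mathcal E$ be the event that the bounds of Lemma 3.1 hold and that
$$
Z(\Sigma_{3\delta})\le2Z(\Sigma_\delta),\qquad|x^0|^2\le(1+\epsilon)\alpha,\qquad\|x^0\|_\infty\le N^{-1/3}.
$$
This event holds w.o.p.

*Step 1: reduction to small cavity fields.* Fix $S$ with $|S|=k=sN$ and $s_0\le s\le2\delta$. Write $\sigma=(u,v)$, with $u$ on $S^c$ and $v$ on $S$. Let $U_S$ be the set of $u$ with at most $\delta N$ negative spins. We have
$$
w(u,v)=w'(u)\exp\big(\beta v\cdot h(u)+\tfrac\beta2v\cdot J_{SS}v\big),\qquad h_i(u)=\xi_i\cdot\frac1N\sum_{j\notin S}u_j\xi_j ,
$$
where $w'$ does not depend on the rows in $S$. Let $\mathcal W(u)$ be the sum over $v$ of the exponential, and let $\bar h(u)=\frac1k\sum_{i\in S}|h_i(u)|$. On $\mathcal E$, with $\omega=\omega(s)$,
$$
e^{\beta k(\bar h-\omega/2)}\le\mathcal W\le2^ke^{\beta k(\bar h+\omega/2)}.\tag{4.5}
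$$
Let $\nu$ and $\nu'$ be the probability measures on $U_S$ proportional to $w'$ and to $w'\mathcal W$. Since $U_S\times\{-1,1\}^S$ lies between $\Sigma_\delta$ and $\Sigma_{3\delta}$,
$$
G^{\otimes2}(D=S)\le4\sum_u\nu'(u)^2P(u),\qquad P(u)=\mathcal W(u)^{-2}\sum_ve^{\beta v\cdot J_{SS}v}\le\min\big(1,2^ke^{2\beta k(\omega-\bar h)}\big).
$$

Put $\lambda=\omega+\beta^{-1}\ln(2e^2/s)$. For large $\beta_0$ we have $\beta^{-1}\le\lambda\le\beta^{-1/3}$. If $\bar h>\lambda$, then $P\le(s/e^2)^k$.

By (4.5), every value of $\mathcal W$ on $\{\bar h\le\lambda\}$ is at most every value on $\{\bar h>2\lambda\}$. Writing $y=\nu(\bar h\le\lambda)$ and $y'=\nu(\bar h\le2\lambda)$, we get $\nu'(\bar h\le\lambda)\le y/(y+1-y')\le y'$; the case $y=0$ is trivial. Thus, on $\mathcal E$,
$$
G^{\otimes2}(D=S)\le4(s/e^2)^k+4\nu(\bar h\le2\lambda).\tag{4.6}
$$
The measure $\nu$ is independent of the rows in $S$.

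*Step 2: the probability of a small field.* For $u\in U_S$ write $h_i=h^0+\eta_i\cdot x$, where $x=\frac1N\sum_{j\notin S}u_j\eta_j$ and $h^0\ge1-4\delta\ge1-\epsilon/2$. On $\mathcal E$ we have $|x-x^0|^2\le12\delta\le4/\beta$. Hence, for large $\beta_0$,
$$
|x|^2\le\frac{(1+2\epsilon)\kappa}{\ln\beta},\qquad\sum_{p:\,|x_p|>2N^{-1/3}}x_p^2\le\frac{16}\beta.\tag{4.7}
$$
These conditions involve only the rows outside $S$. We claim that they imply
$$
\mathbb E_{\eta_i}e^{-|h_i|/\lambda}\le\lambda\beta^{-1-2\epsilon}.\tag{4.8}
$$

The event $|h_i|>\epsilon/2$ contributes at most $\exp(-\epsilon\beta^{1/3}/2)$, which is negligible. On its complement, $|\eta_i\cdot x|\ge1-\epsilon$. If $|x|^2\le1/(8\ln\beta)$, this has probability at most $2\beta^{-3}$ by Hoeffding's inequality, and (4.8) follows.

Otherwise split $\eta_i\cdot x=X_1+X_2$, where $X_1$ collects the terms with $|x_p|\le2N^{-1/3}$. By (4.7), its variance $\varsigma$ is at least $1/(16\ln\beta)$. By the Berry–Esseen theorem we may replace $X_1$ by a Gaussian variable, at a cost that tends to zero uniformly as $N\to\infty$. After this replacement, the density of $X_1+X_2$ at $y$ is at most
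$$
(2\pi\varsigma)^{-1/2}\,\mathbb Ee^{\theta^2\varsigma/2-\theta(y-X_2)}\le(2\pi\varsigma)^{-1/2}e^{-y^2/(2|x|^2)},\qquad\theta=y/|x|^2 .
$$
For $|y|\ge1-\epsilon$ this is at most $L\sqrt{\ln\beta}\,\beta^{-1-6\epsilon}$, by (4.7) and $2\kappa=1-10\epsilon$. Since $\int e^{-|h|/\lambda}dh=2\lambda$, (4.8) follows for large $\beta_0$.

*Step 3: summation over $S$.* Given the rows outside $S$, the $h_i(u)$, $i\in S$, are independent. Under (4.7), therefore,
$$
\mathbb P_{\eta_S}(\bar h(u)\le2\lambda)\le(e^2\lambda\beta^{-1-2\epsilon})^k\le(s/e^2)^k .
$$
The last step uses $\lambda/s\le L\beta^{1+\epsilon}\ln\beta$, which holds because $s\ge s_0$. By (4.6), $\mathbb E[1_{\mathcal E}\,G^{\otimes2}(D=S)]\le8(s/e^2)^k$. There are at most $(e/s)^k$ sets of size $k$. Summing over $k\ge s_0N$ and using Markov's inequality proves (4.4).

*Step 4: small disagreement sets.* If $|S|\le s_0N$, then $\beta\|J_{SS}\|\le\beta\omega(s_0)\le1/8$ for large $\beta_0$. So $K=2\beta J_{SS}+\frac14\mathrm{Id}$ satisfies $0\le K\le1/2$.

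As a function of $v$, the product $w(u,v)w(u,-v)$ is proportional to $e^{v\cdot Kv/2}$. By Gaussian linearization, this symmetric measure is of the form considered in (4.3), with $Q=K^{1/2}$ and $\varrho=1/2$. Consequently
$$
G^{\otimes2}\big(|D|\le s_0N,\ |e\cdot(\sigma-\sigma')|>t\big)\le\frac{Le^{-t^2/L}}{Z(\Sigma_\delta)^2}\sum_{|S|\le s_0N}\sum_{u\in U_S}\sum_vw(u,v)w(u,-v).
$$
The triple sum is at most $Z(\Sigma_{3\delta})^2\le4Z(\Sigma_\delta)^2$. With (4.4) this proves (4.1).

Finally $1-q_N=\frac2NG^{\otimes2}(|D|)\le3s_0$, so $\beta\chi_N\le3$. Since $\chi_N\le1/2$, the left side of (4.2) is at most $12\alpha\le1/2$. ◇

Call a probability measure $\nu$ on $\{-1,1\}^N$ *dominated* if $\nu\le\exp(N^{3/5})\,G$.

**Corollary 4.2:** *W.o.p., every dominated $\nu$ satisfies $|\nu(\sigma)-\bar\sigma|\le CN^{3/10}$ and $|\nu(\mathbf m)-a|\le CN^{-1/5}$.*

**Proof:** Apply (4.1) with $t=C'N^{3/10}$ and $C'$ large. Then $(\nu\otimes G)(|e\cdot(\sigma-\sigma')|>t)\le1/N$ for every unit vector $e$. Since $|\sigma-\sigma'|\le2\sqrt N$, the first bound follows. The second follows from $\|\Xi\|\le\sqrt{2N}$. ◇

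All cavity measures below will be dominated, so they need no separate a priori analysis.

## 5. The approximation of the Gibbs measures

We first show that the overlaps with the other patterns are uniformly small. Put $x_p=\sqrt N\,\mathbf m_p(\sigma)$.

**Lemma 5.1:** *W.o.p., $G(e^{cx_p^2})\le e^{C\ln^2N}$ for all $2\le p\le M$. In particular $G(x_p^2)\le C\ln^2N$ and $|a_p|\le CN^{-1/2}\ln N$.*

**Proof:** Write $x_p=\mathbf m_1y+x'$, where $y=\xi^p\cdot\mathbf 1/\sqrt N$ and $x'=\xi^p\cdot(\sigma-\mathbf m_1\mathbf 1)/\sqrt N$. W.o.p. $|y|\le\ln N$.

For $\sigma\in\Sigma$, the squares of the coefficients of $x'$ sum to $1-\mathbf m_1^2\le1-m_0^2$. By (3.5) there is $\beta'>\beta$ such that $\mathbb E_{\xi^p}e^{\beta'x'^2/2}\le C$ for all $\sigma\in\Sigma$.

Let $G'$ be the measure $G$ with pattern $p$ omitted from the weight. It is independent of $\xi^p$. By Markov's inequality, w.o.p. $G'(e^{\beta'x'^2/2})\le e^{\ln^2N}$. For small $c$,
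$$
G(e^{cx_p^2})\le G'(e^{(c+\beta/2)x_p^2})\le e^{Cy^2}G'(e^{\beta'x'^2/2}).
$$
The other assertions follow from Jensen's inequality. ◇

Next we remove a set $I$ of $k\le N^{1/20}$ sites. Put
$$
\mathbf m^I=\frac1N\sum_{j\notin I}\sigma_j\xi_j,\qquad\Sigma^I=\{\mathbf m_1^I\ge m_0+k/N\}\subset\Sigma .
$$
Let $G^I$ be the probability measure on $\Sigma^I$ proportional to $e^{\beta N|\mathbf m^I|^2/2}$, and let $a_N^I=G^I(\mathbf m^I)$. These objects do not depend on the rows in $I$.

**Lemma 5.2:** *W.o.p., $|a^I-a|\le CN^{-1/5}$ and $\max_{p\ge2}|a_p^I|\le CN^{-1/5}$, and for all $s\in\{-1,1\}^I$,*
$$
G(\sigma_I=s)=\big(1+O(N^{-1/7})\big)\prod_{i\in I}\frac{e^{\beta s_i\,\xi_i\cdot a^I}}{2\cosh(\beta\,\xi_i\cdot a^I)}.\tag{5.1}
$$
*The same formula holds for $\mu_N$.*

**Proof:** For $y\in[-k,k]^M$ let $F(y)=\ln G^I(e^{\beta y\cdot(\mathbf m^I-a^I)})$, and let $\nu_y$ be the corresponding tilted measure.

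When $A\le2$, we have $|\mathbf m|,|\mathbf m^I|\le2$ and $|\mathbf m-\mathbf m^I|\le kN^{-1/2}$. So the logarithms of the weights defining $\nu_y$ and $G$ differ by $O(k\sqrt N)=O(N^{11/20})$. By (3.6), $G(\Sigma^I)\ge1-e^{-cN}$. Thus all the $\nu_y$ are dominated. Corollary 4.2 and Lemma 5.1 give the bounds on $a^I$, and also
$$
|\nabla F(y)|=\beta|\nu_y(\mathbf m^I)-a^I|\le CN^{-1/5}\quad\text{on }[-k,k]^M.\tag{5.2}
$$

With $y_s=\sum_{i\in I}s_i\xi_i$, the probability $G(\sigma_I=s\,|\,\Sigma^I)$ is proportional to
$$
\exp\big(\beta y_s\cdot a^I+\beta|y_s|^2/(2N)+F(y_s)\big).
$$
We show that the last two terms do not depend on $s$, up to $O(N^{-1/7})$.

W.o.p. $|\xi_i\cdot\xi_j|\le\sqrt N\ln N$ for $i\ne j$, which settles the first of them. By (5.2), replacing the first coordinate of $y_s$ by zero changes $F$ by $O(N^{-3/20})$. The function $F(0,\sum_Is_i\eta_i)$ is convex and $CN^{-7/40}$-Lipschitz in $(\eta_i)_{i\in I}$. By symmetry, its conditional mean does not depend on $s$. By (3.1), it deviates from this mean by more than $N^{-1/7}$ with probability at most $L\exp(-cN^{9/140})$. This can be summed over the $2^k$ values of $s$, since $9/140>1/20$.

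So (5.1) holds for $G(\cdot\,|\,\Sigma^I)$. Its right side is at least $e^{-Ck\sqrt N}$, so additive errors $e^{-cN}$ can be absorbed. By (3.6), the formula holds for $G$ and for $\mu_N$. ◇

It remains to understand the fields $\xi_i\cdot a_N^I$ jointly in $N$. Their conditional covariances are given by the next proposition, whose proof is postponed to Section 6.

**Proposition 5.3:** *We have $\psi'(1)\le1/2$. For $N\le N'\le N^4$ and any deterministic $B\subset\{2,\dots,M(N)\}$, w.o.p.*
$$
a_{N,1}=m+O(N^{-1/50}),\qquad\sum_{p\in B}a_{N,p}\,a_{N',p}=\frac{r|B|}N\,\mathcal C(N/N')+O(N^{-1/50}).\tag{5.3}
$$

By Lemma 5.2, (5.3) also holds for the vectors $a_N^I$ and $a_{N'}^I$.

We need a simple Gaussian approximation as well. Let $H=\sum_p\varepsilon_pu_p$, with independent signs $\varepsilon_p$ and vectors $u_p\in\mathbb R^d$. Let $Y$ be a centered Gaussian vector. Let $\Delta$ be the sum of the absolute differences between the entries of the two covariance matrices. Lindeberg's replacement argument, followed by Gaussian interpolation, gives
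$$
|\mathbb Ef(H)-\mathbb Ef(Y)|\le\|D^3f\|_\infty\sum_p|u_p|^3+\|D^2f\|_\infty\,\Delta .\tag{5.4}
$$

**Lemma 5.4:** *For each $h>0$, $H$ and $Y$ can be coupled so that*
$$
\mathbb E|H-Y|\le L\Big(h\sqrt d+h^{-2}\sum_p|u_p|^3+h^{-1}\Delta\Big).
$$

**Proof:** Convolving a 1-Lipschitz function with $\mathcal N(0,h^2\mathrm{Id})$ changes it by at most $h\sqrt d$. The second and third directional derivatives of the result are bounded by $L/h$ and $L/h^2$. Apply (5.4) and the Kantorovich–Rubinstein duality. ◇

**Proof of Theorem 1.1:** We couple block by block, in the spirit of Berkes and Philipp [BP]. Our blocks consist of patterns rather than of volumes. For large $j$ let
$$
K_j=2^{2^j},\qquad I_j=\{i:\ i\le K_j^{1/1000}\},\qquad P_j=\{p:\ M(K_j)<p\le M(K_{j+1})\}.
$$
For $i\in I_j$ and integers $N\in[K_j,K_j^4]$, put
$$
H_{ij}(N)=\frac1{\sqrt{\alpha r}}\sum_{p\in P_j}\eta_i^p\,a_{N,p}^{I_j}.
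$$
We shall compare this with
$$
W_{ij}(N)=W_i(N\wedge K_{j+1},N)-W_i(K_j,N),
$$
where the $W_i$ are independent copies of (2.2). The processes $W_{ij}$ are independent for distinct pairs $(i,j)$, because $W$ has independent increments in its first variable.

*Step 1: one block.* Write $K=K_j$. The covariance of $W_{ij}$ is
$$
\Gamma_j(N,N')=\frac{(N\wedge K^2)-K}N\,\mathcal C(N/N'),\qquad N\le N' .
$$
Condition on the rows outside $I_j$. By Proposition 5.3, w.o.p. the conditional covariance of $H_{ij}$ is $\Gamma_j+O(K^{-1/50})$ for all $N,N'\in[K,K^4]$.

Choose a set $\mathcal T_j$ of integers in $[K,K^4]$ such that every integer $N$ in this range satisfies $N_-\le N\le(1+K^{-1/1000})N_-$ for some $N_-\in\mathcal T_j$. This is possible with $d=|\mathcal T_j|\le K^{1/500}$.

Apply Lemma 5.4 to the restriction of $H_{ij}$ to $\mathcal T_j$. By Lemma 5.2, w.o.p. $\sum|u_p|^3\le Cd^{3/2}K^{-1/5}$, and $\Delta\le Cd^2K^{-1/50}$. The choice $h=K^{-1/125}$ gives a coupling with mean error $O(K^{-7/1000})$. For the exceptional values of the conditioning rows we use the independent coupling. Only finitely many signs are involved, so there is no problem of measurability.

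We realize these couplings with independent uniform variables $U_{ij}$. This gives a vector $Y_{ij}$ which is a function of the rows outside $I_j$, of $(\eta_i^p)_{p\in P_j}$, and of $U_{ij}$. Given the rows outside $I_j$, it has exactly the law of $W_{ij}|_{\mathcal T_j}$.

*Step 2: independence.* Consider all the signs and uniform variables other than $(\eta_i^p)_{p\in P_j}$ and $U_{ij}$. By construction, $Y_{ij}$ is independent of this collection. On the other hand, the collection determines every other $Y_{i'j'}$ with $j'\ge j$, because $i\in I_j\subset I_{j'}$. By successively removing an element with the smallest $j$, we see that every finite subfamily of the $Y_{ij}$ is independent.

Thus the array $(Y_{ij})$ has the same law as $(W_{ij}|_{\mathcal T_j})$. Using a regular conditional distribution and one more uniform variable, we construct the $W_i$ so that the two arrays coincide. Let $g_i$ be the continuous version of $W_i(t,t)$.

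*Step 3: all volumes.* By Markov's inequality and a union bound over $I_j$, the error on $\mathcal T_j$ exceeds $K^{-1/200}$ for some $i\in I_j$ with probability $O(K^{-1/1000})$.

By Lemma 2.1 and the formula for $\Gamma_j$, the increment $W_{ij}(N)-W_{ij}(N_-)$ has variance $O(K^{-1/1000})$. The same holds w.o.p. for the conditional variance of $H_{ij}(N)-H_{ij}(N_-)$. Gaussian tails and Hoeffding's inequality show that w.o.p. all these increments are $O(K^{-1/2000}\ln K)$. By the Borel–Cantelli lemma, almost surely for large $j$,
$$
\max_{i\in I_j}\ \max_{K_j\le N\le K_j^4}|H_{ij}(N)-W_{ij}(N)|\le K_j^{-1/2500}.\tag{5.5}
$$

*Step 4: conclusion.* Let $K_j\le N<K_{j+1}$ and $i\in I_{j-1}$. Then $N^{1/4}\le K_{j-1}\le N^{1/2}$. In $\xi_i\cdot a_N^{I_j}$, the patterns $2\le p\le M(K_{j-1})$ contribute a term of conditional variance $O(N^{-1/50})$, by (5.3). On $P_{j-1}$ we may replace $a_N^{I_j}$ by $a_N^{I_{j-1}}$, since neither depends on row $i$ and their distance is $O(N^{-1/5})$. So by Hoeffding's inequality, w.o.p.
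$$
\xi_i\cdot a_N^{I_j}=m+\sqrt{\alpha r}\,\big(H_{i,j-1}(N)+H_{ij}(N)\big)+O(N^{-1/100}\ln N).
$$
Similarly $g_i(N)=W_i(K_{j-1},N)+W_{i,j-1}(N)+W_{ij}(N)$, and the first term has variance at most $N^{-1/2}$. By (5.5), almost surely for large $N$,
$$
\max_{i\le N^{1/4000}}\big|\xi_i\cdot a_N^{I_j}-m-\sqrt{\alpha r}\,g_i(N)\big|\le CN^{-1/10000}.
$$
Apply (5.1) to $\mu_N$ with $I=I_j$, and sum over the spins $i>N^\vartheta$. For $\vartheta=10^{-5}$ the total relative error is $O(N^{-1/7}+N^{-9\vartheta})$, which gives (1.6).

Finally we undo the change of signs made in Section 3. The construction is independent of the original $\xi^1$. Hence the processes $\xi_i^1g_i$ are again independent copies of the same process, independent of $\xi^1$. They satisfy the theorem in the original variables. ◇

## 6. The replica symmetric equations for two volumes

We now prove Proposition 5.3. As is customary in the cavity method [MPV, T3], we remove patterns as well as sites. Removing them in blocks gives the self-averaging and the equations at the same time, without induction over the volume.

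For $P\subset\{2,\dots,M\}$, let $G^{[P]}$ be the measure $G$ with the patterns in $P$ omitted from the weight. Put $\bar\sigma^P=G^{[P]}(\sigma)$.

**Lemma 6.1:** *If $|P|\le N^{1/20}$, then w.o.p. $|\bar\sigma^P-\bar\sigma|\le CN^{3/10}$, and for $p\in P$,*
$$
\sqrt N\,a_p=\frac{\xi^p\cdot\bar\sigma^P}{\sqrt N\,(1-\chi_N)}+O(N^{-1/7}).\tag{6.1}
$$

**Proof:** By Jensen's inequality and Lemma 5.1,
$$
G^{[P]}\le\exp\Big(\frac\beta2\sum_{p\in P}G(x_p^2)\Big)G\le e^{C|P|\ln^2N}G .
$$
Corollary 4.2 gives the first assertion. By Hoeffding's inequality it now suffices to prove (6.1) for $P=\{p\}$.

Write $G'=G^{[P]}$, $\rho=\bar\sigma^P$ and $y_p=\xi^p\cdot\rho/\sqrt N$. W.o.p. $|y_p|\le\ln N$. For $\|y\|_\infty\le N^{1/20}$, put
$$
F(y)=\ln G'\big(e^{y\cdot(\sigma-\rho)/\sqrt N}\big).
$$
All the corresponding tilted measures are dominated. Hence $|\nabla F|\le CN^{-1/5}$ on this cube, and $F(0)=0$.

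Let $z$ be the sum of $x_p$, under $G$, and an independent $\mathcal N(0,1/\beta)$ variable. Its mean is $\sqrt Na_p$, and its density is proportional to
$$
\exp\big(-\beta z^2/2+\beta zy_p+F(\beta z\xi^p)\big).\tag{6.2}
$$
By Lemma 5.1, the region $|z|>\ln^2N$ contributes $O(1/N)$ to its mass and to its mean.

Now let $|z|\le\ln^2N$. We use $\ln\cosh t=t^2/2+O(t^4)$ and $|\sigma-\rho|^2=N-|\rho|^2-2\rho\cdot(\sigma-\rho)$ to obtain
$$
\ln\mathbb E_{\xi^p}e^{F(\beta z\xi^p)}=\frac{\beta^2z^2}2\Big(1-\frac{|\rho|^2}N\Big)+F\Big(-\frac{\beta^2z^2\rho}{\sqrt N}\Big)+O\Big(\frac{z^4}N\Big)=\frac{\beta\chi_Nz^2}2+O(N^{-1/6}).
$$
By (3.1), w.o.p. $F(\beta z\xi^p)$ has the same value up to $O(N^{-1/6})$. This holds simultaneously on a grid of mesh $1/N$. It then holds for all $|z|\le\ln^2N$, since the derivative in $z$ is at most $2\beta\sqrt N$ in absolute value.

So on this interval (6.2) is proportional, up to a factor $1+O(N^{-1/6})$, to a Gaussian density with mean $y_p/(1-\chi_N)=O(\ln N)$ and bounded variance. This gives (6.1). ◇

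For $N\le N'$ define
$$
v_{N,N'}=\sum_{p\ge2}a_{N,p}\,a_{N',p},\qquad q_{N,N'}=\frac1N\sum_{i\le N}\bar\sigma_{N,i}\,\bar\sigma_{N',i}.
$$
Let $(X_N,X_{N'})$ be a Gaussian pair with means $a_{N,1},a_{N',1}$, variances $v_{N,N},v_{N',N'}$ and covariance $v_{N,N'}$. We write $\mathsf E$ for the average over this pair.

**Lemma 6.2:** *Let $N\le N'\le N^4$ and $B\subset\{2,\dots,M(N)\}$. W.o.p., up to errors $O(N^{-1/50})$,*
$$
a_{N,1}=\mathsf E\Theta(X_N),\qquad q_{N,N'}=\mathsf E\Theta(X_N)\Theta(X_{N'}),\tag{6.3}
$$
$$
\sum_{p\in B}a_{N,p}\,a_{N',p}=\frac{|B|}{N'}\,\frac{q_{N,N'}}{(1-\chi_N)(1-\chi_{N'})}.\tag{6.4}
$$

**Proof:** Let $k=\lfloor N^{1/20}\rfloor$. Divide $\{1,\dots,N\}$ into blocks $I$ of size $k$ and a remainder, whose contribution is $O(k/N)$. By Lemma 5.2 in both volumes, for $i\in I$,
$$
\bar\sigma_{N,i}\,\bar\sigma_{N',i}=\Theta(\xi_i\cdot a_N^I)\,\Theta(\xi_i\cdot a_{N'}^I)+O(N^{-1/7}).
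$$
Given the rows outside $I$, the products on the right are bounded, independent and identically distributed. W.o.p. their average is within $k^{-1/2}\ln N=O(N^{-1/50})$ of their conditional mean. By (5.4) and Lemma 5.2, that mean is $\mathsf E\Theta(X_N)\Theta(X_{N'})+O(N^{-1/5})$. Averaging over the blocks gives the second equation in (6.3). The first is proved in the same way, since $a_{N,1}=\frac1N\sum_i\bar\sigma_{N,i}$.

Next divide $B$ into blocks $P$ of size $k$. The remainder is negligible by Lemma 5.1. Given the columns outside $P$, the variables
$$
\frac{(\xi^p\cdot\bar\sigma_N^P)(\xi^p\cdot\bar\sigma_{N'}^P)}{\sqrt{NN'}},\qquad p\in P,
$$
are independent and have uniformly bounded subexponential norms. By Lemma 6.1, their common mean is $\sqrt{N/N'}\,q_{N,N'}+O(N^{-1/5})$. Bernstein's inequality and (6.1) give, w.o.p.,
$$
\frac{\sqrt{NN'}}k\sum_{p\in P}a_{N,p}\,a_{N',p}=\frac{\sqrt{N/N'}\;q_{N,N'}}{(1-\chi_N)(1-\chi_{N'})}+O(N^{-1/50}).
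$$
Summing over the blocks proves (6.4). ◇

To solve these equations we need the stability of (1.2). With $X=x+\sqrt v\,Y$ and $Y$ standard normal, put
$$
f=\mathbb E\Theta(X),\qquad Q=\mathbb E\Theta(X)^2,\qquad\chi=\beta(1-Q),\qquad\mathcal F(x,v)=\Big(f,\ \frac{\alpha Q}{(1-\chi)^2}\Big).
$$
The fixed points $(m,\alpha r)$ of $\mathcal F$ correspond to the solutions of (1.2).

**Lemma 6.3:** *There are numerical constants $b_*,\gamma_*>0$ such that, for all $\beta>1$ and $\gamma\le\gamma_*$, the following holds on*
$$
\mathcal D=\{|x-m_*|\le b_*m_*,\ 0\le v\le b_*^2m_*^2\}.
$$
*We have $\chi<1$, and $\mathcal F$ has Lipschitz constant less than one for a suitable norm.*

**Proof:** We use $\partial_xf=\chi$, and the identity $\partial_v=\frac12\partial_x^2$ for Gaussian averages.

First let $\beta$ be large. Using a fixed smooth cutoff equal to one near zero, split $\Theta'=k_1+k_2$. Here $k_1$ is supported in $[-\frac12,\frac12]$ with $\|k_1\|_1\le2$, and $\|k_2\|_{C^2}\to0$ as $\beta\to\infty$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For $x\ge3/4$ and $l\le2$,
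$$
|\partial_x^l\chi|\le2\sup_{|y|\ge1/4}|\varphi_v^{(l)}(y)|+\|k_2\|_{C^2}.
$$
This is at most $1/100$ on $\mathcal D$ if $b_*$ is small and $\beta$ exceeds a numerical constant $\beta_1$. Since $Q=1-\chi/\beta$, all entries of the Jacobian of $\mathcal F$ are then at most $1/25$ in absolute value.

Now let $\beta\le\beta_1$. Then $|\Theta''(y)|+|(\Theta^2)'(y)|\le L|y|$ and $|(\Theta^2)''|\le L$. So on $\mathcal D$,
$$
|\partial_vf|+|\partial_xQ|\le Lm_*,\qquad|\partial_vQ|\le L,\qquad|Q-m_*^2|\le Lb_*m_*^2 .
$$
For small $b_*$, (3.2) gives $0\le\chi\le1-m_*^2/14$. The derivative of $\alpha Q/(1-\beta+\beta Q)^2$ with respect to $Q$ is therefore at most $L\gamma^2$ in absolute value. In the norm $\max(|x|,R|v|/m_*)$, the Jacobian has norm at most
$$
\max\big(1-m_*^2/14+Lm_*^2/R,\ L\gamma^2(R+1)\big).
$$
Choose $R$ large and then $\gamma_*$ small. ◇

**Proof of Proposition 5.3:** We may assume $2b\le b_*$, so that w.o.p. $(a_{N,1},v_{N,N})\in\mathcal D$. Lemma 6.2, with $N'=N$ and $B=\{2,\dots,M(N)\}$, shows that $\mathcal F$ moves this point by $O(N^{-1/50})$. By compactness $\mathcal F$ has a fixed point $(m,\alpha r)$ in $\mathcal D$. By Lemma 6.3 it is unique, and w.o.p.
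$$
|a_{N,1}-m|+|v_{N,N}-\alpha r|+|q_N-q|=O(N^{-1/50}).\tag{6.5}
$$
Note that $q\ge m^2>0$, so $r>0$. Put $\chi=\beta(1-q)$. From (2.1), the inequality $\cosh^{-4}\le\cosh^{-2}$, and the limit of (4.2), we get
$$
\psi'(1)\le\frac{\alpha\beta\chi}{(1-\chi)^2}\le\frac12 .
$$

Now let $\tau=N/N'$, and let $\hat c\in[-1,1]$ be the correlation of $X_N$ and $X_{N'}$. The average $\mathsf E\Theta(X_N)\Theta(X_{N'})$ is a Lipschitz function of the means and covariances. So (6.3) and (6.5) give
$$
q_{N,N'}=q\,\psi(\hat c)+O(N^{-1/50}),\qquad v_{N,N'}=\alpha r\,\hat c+O(N^{-1/50}).
$$
Hence (6.4) becomes
$$
\sum_{p\in B}a_{N,p}\,a_{N',p}=\frac{r|B|}N\,\tau\psi(\hat c)+O(N^{-1/50}).\tag{6.6}
$$
The choice $B=\{2,\dots,M(N)\}$ yields $\hat c=\tau\psi(\hat c)+O(N^{-1/50})$. The map $\tau\psi$ is $\frac12$-Lipschitz on $[-1,1]$, so $\hat c=\mathcal C(\tau)+O(N^{-1/50})$. Inserting this in (6.6) proves (5.3). ◇

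**Remark:** Fixed point equations similar to (1.3) occur in the Sherrington–Kirkpatrick model, in the study of disorder chaos [C] and of the TAP iteration [Bo]. Here the factor $\tau$ is the product of two factors $\sqrt\tau$. One comes from the sites shared by the two volumes, and the other from the shared patterns.

**Remark:** The rate in $M(N)=\alpha N+O(\sqrt N)$ was used only in the last proof and in the coupling of Section 5. If one assumes just $M(N)/N\to\alpha$, then (6.5) holds with an error $o(1)$. Lemma 5.2 and (5.4) then give the convergence in law of [BG2, Theorem 1.1] throughout the region (1.4).
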